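\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{eg}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Exact Asymptotics of Hypothesis Testing\\ via Tunable and General Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simple hypothesis testing in which a randomized test is scored by a loss function. Kamatsuka showed that the tunable loss of order $\nu\geq1$ leaves the Chernoff--Stein exponent unchanged. We determine the exponent for every continuous, strictly monotone loss. It is always a R\'enyi divergence, and its order gives a necessary and sufficient condition for the Chernoff--Stein lemma. For the tunable loss of every order $\nu\in(0,\infty)$, we then determine the optimal type II error up to a factor $1+o(1)$. The second-order term has order $\sqrt n$ for $\nu>1$, has order $\sqrt{n\log n}$ for $\nu=1$, and is constant for $\nu<1$. We also describe the transition between these cases and obtain the counterpart of Hoeffding's trade-off.
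\end{abstract}

\section{Introduction}

In simple hypothesis testing, one decides from $n$ independent observations whether their distribution is $P$ or $Q$. When the type I error is at most $\epsilon$, the Chernoff--Stein lemma identifies the best type II error exponent as the Kullback--Leibler divergence $D(P\|Q)$ (see \cite{CK}). Strassen \cite{Strassen} refined this to an asymptotic expansion, whose constant term was studied further by Moulin \cite{Moulin} and Hayashi \cite{Hayashi}. For exponentially small $\epsilon$, the exponent is due to Hoeffding \cite{Hoeffding}, and the logarithmic correction goes back to Csisz\'ar and Longo \cite{CL} (see \cite{LK}).

Liao \textit{et al.} \cite{Liao} introduced a family of losses, indexed here by $\nu\in[1,\infty]$, that joins the log-loss to the soft $0$-$1$ loss. Sypherd \textit{et al.} \cite{Sypherd} studied it on the larger range $\nu\in(0,\infty]$, which contains the exponential loss at $\nu=1/2$. Kamatsuka \cite{Kamatsuka} used this family to score randomized tests. For $\nu\geq1$, that work found the most powerful test and showed that the type II error exponent is $D(P\|Q)$. To our knowledge, no finer result is available for $\nu<\infty$, and the exponent has not been determined for $\nu<1$ or for general losses.

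Related ideas appear in two other places. Csisz\'ar \cite{Csiszar} obtained R\'enyi divergences as generalized cutoff rates of Hoeffding's trade-off. In the theory of e-values, Koning \cite{Koning} proved a Neyman--Pearson lemma for general utilities, and Larsson \textit{et al.} \cite{LRR} connected power utilities with R\'enyi divergences. The constraint under the null hypothesis is linear in the e-value setting, whereas both errors are nonlinear in ours.

This paper establishes the following results.
\begin{itemize}
\item For general losses, we show that the optimal exponent is a R\'enyi divergence of an explicit order (Theorem \ref{thm:general}). This characterizes the losses that obey the Chernoff--Stein lemma (Corollary \ref{cor:iff}).
\item For the tunable loss, we improve the exponent of \cite[Thm 2]{Kamatsuka} to an asymptotically exact formula for the type II error, for all $\nu\in(0,\infty)$ and in both the lattice and the non-lattice case (Theorem \ref{thm:exact}).
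\item We find the second-order term when $\nu$ and $\epsilon$ vary with $n$ (Theorem \ref{thm:window}), and the type II error up to a constant factor when $\epsilon$ is exponentially small (Theorem \ref{thm:hoeffding}).
\end{itemize}

\section{Preliminary}

Throughout, $P$ and $Q$ are distributions on a finite alphabet $\mathcal X$, logarithms are natural, and $0\cdot\infty=0$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

\subsection{Simple hypothesis testing}

The hypotheses are $H_0\colon X^n\sim P^n$ and $H_1\colon X^n\sim Q^n$. Let $L(x):=\log(P(x)/Q(x))$ and $S_n:=\sum_{i=1}^nL(X_i)$. Unless indicated otherwise, expectations of functions of the sample are taken under $H_0$.

\begin{definition}[R\'enyi divergence]
For $s\in(0,1)$,
\begin{align}
D_s:=\frac1{s-1}\log\sum_xP(x)^sQ(x)^{1-s}.
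\end{align}
We also set $D_0:=-\log Q(\{x:P(x)>0\})$ and $D_1:=D:=D(P\|Q)$.
\end{definition}

\begin{prop}[{\cite{vEH}}]
The map $s\mapsto D_s\in[0,\infty]$ is continuous and nondecreasing on $[0,1]$. For $s\in(0,1)$,
\begin{align}
D_s=\min_R\Big\{D(R\|Q)+\frac{s}{1-s}D(R\|P)\Big\},\label{eq:var}
\end{align}
where $R$ ranges over distributions on $\mathcal X$.
\end{prop}

\begin{prop}[Chernoff--Stein lemma, {\cite[Cor 1.2]{CK}}]\label{prop:stein}
For every $\epsilon\in(0,1)$,
\begin{align}
\lim_{n\to\infty}-\frac1n\log\min\{Q^n(\mathcal A):P^n(\mathcal A)\geq1-\epsilon\}=D.
\end{align}
\end{prop}

\begin{definition}[Regular pair]
The pair $(P,Q)$ is \textit{regular} if $D<\infty$ and $V:=\E[(L-D)^2]>0$. For such a pair, let
\begin{align}
\kappa:=\E[(L-D)^3],\qquad\sigma_n:=\sqrt{nV},\qquad K(\lambda):=\log\E[e^{-\lambda L}].
\end{align}
The pair is \textit{lattice} if $L\in c_0+h\mathbb Z$ holds $P$-almost surely for some $c_0\in\mathbb R$ and $h>0$. We then take $h$ maximal. In the non-lattice case we put $c_0:=0$.
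\end{definition}

For a regular pair, $K$ is strictly convex and $K(\lambda)=-\lambda D_{1-\lambda}$ on $[0,1]$. Hence $D_s$ is strictly increasing in $s$.

\subsection{Tunable loss}

\begin{definition}[$\nu$-loss, \cite{Liao,Sypherd}]
For $\nu\in(0,\infty]$, the loss incurred by giving probability $u$ to the correct decision is
\begin{align}
\ell_\nu(u):=\int_u^1v^{-1/\nu}\,dv.
\end{align}
Thus $\ell_1(u)=-\log u$, $\ell_\infty(u)=1-u$, and $\ell_\nu(u)=\frac{\nu}{\nu-1}(1-u^{(\nu-1)/\nu})$ for the other values of $\nu$.
\end{definition}

\begin{remark}
The Bayesian exponent for $\nu\geq1$, which \cite{Kamatsuka} bounds from below, can be read off from known results. Since $\ell_\infty\leq\ell_\nu\leq\ell_1$, the minimal Bayes risk lies between the minimal error probability and the conditional entropy of the hypothesis. The exponent of both is the Chernoff information \cite{KH}. We therefore concentrate on the Neyman--Pearson setting.
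\end{remark}

\section{Hypothesis Testing via a General Loss}

A randomized test is a map $\delta\colon\mathcal X^n\to[0,1]$, where $\delta(x^n)$ is the probability of accepting $H_0$. We allow a different loss under each hypothesis.

\begin{definition}[Loss and type I/II errors]
A \textit{loss} is a continuous, strictly decreasing function $\ell\colon(0,1]\to[0,\infty)$ with $\ell(1)=0$. We set $\ell(0):=\lim_{u\downarrow0}\ell(u)\in(0,\infty]$. Given losses $\ell_{\rm I}$ and $\ell_{\rm II}$, define
\begin{align}
\alpha(\delta):=\E_{P^n}[\ell_{\rm I}(\delta(X^n))],\qquad
\bar\beta(\delta):=\E_{Q^n}[\ell_{\rm II}(1-\delta(X^n))],\qquad
\beta_n(\epsilon):=\inf_{\alpha(\delta)\leq\epsilon}\bar\beta(\delta).
\end{align}
When $\ell_{\rm I}=\ell_{\rm II}=\ell_\nu$, we write $\beta_{n,\nu}(\epsilon)$. In this case $\alpha$ and $\bar\beta$ are the $\nu$-type I/II errors of \cite{Kamatsuka}.
\end{definition}

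\begin{definition}[Growth index]
The growth index of $(\ell_{\rm I},\ell_{\rm II})$ is
\begin{align}
\rho:=\limsup_{u\downarrow0}\frac{\log\ell_{\rm I}(u)}{-\log\ell_{\rm II}(1-u)}\in[0,\infty].\label{eq:rho}
\end{align}
For the $\nu$-loss this is a limit, and $\rho=\max\{0,(1-\nu)/\nu\}$.
\end{definition}

For $\nu\in(0,\infty)$, we will work with the functions
\begin{align}
a(y)&:=\ell_\nu\Big(\frac1{1+e^{-\nu y}}\Big),&b(y)&:=e^{-y}a(-y),\\
A(t)&:=\E[a(S_n-t)],&B(t)&:=\E[b(S_n-t)].
\end{align}
The next statement is the most powerful test of \cite[Thm 1]{Kamatsuka} in this notation. We include a proof because we also need $\nu<1$.

\begin{prop}\label{prop:mp}
Let $(P,Q)$ be regular, $\nu\in(0,\infty)$ and $\epsilon\in(0,1)$. The test $\delta_t:=(1+e^{-\nu(S_n-t)})^{-1}$, taken to be $0$ where $P^n=0$, has $\alpha(\delta_t)=A(t)$ and $\bar\beta(\delta_t)=e^{-t}B(t)$. The first increases with $t$ and the second decreases. There is a unique $t^*$ with $A(t^*)=\epsilon$, and
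\begin{align}
-\log\beta_{n,\nu}(\epsilon)=t^*-\log B(t^*).\label{eq:opt}
\end{align}
\end{prop}
\begin{proof}
The two formulas follow from the definitions and from $Q^n=e^{-S_n}P^n$ on the support of $P^n$. On this support $\delta_t$ decreases strictly with $t$, so $A$ increases continuously from $0$ to $\ell_\nu(0)>1$. Differentiation shows that $u=\delta_t(x^n)$ minimizes the convex function $P^n(x^n)\ell_\nu(u)+e^tQ^n(x^n)\ell_\nu(1-u)$. Hence every test satisfies $\alpha(\delta)+e^{t^*}\bar\beta(\delta)\geq\epsilon+e^{t^*}\bar\beta(\delta_{t^*})$.
\end{proof}

Letting $t\uparrow t^*$ shows that the strict constraint $\alpha(\delta)<\epsilon$ used in \cite{Kamatsuka} gives the same infimum.

\section{Main Results}

We begin with the exponent for general losses, and then turn to the finer behavior of the $\nu$-loss.

\begin{theorem}\label{thm:general}
For any $P,Q$, any losses $\ell_{\rm I},\ell_{\rm II}$, and any $\epsilon\in(0,\ell_{\rm I}(0))$,
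\begin{align}
\liminf_{n\to\infty}-\frac1n\log\beta_n(\epsilon)=D_{1/(1+\rho)}.
\end{align}
If \eqref{eq:rho} is a limit, then so is the left-hand side.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

When $\rho=0$, \eqref{eq:rho} is automatically a limit. Together with the strict monotonicity of $D_s$ for regular pairs, this gives the following.

\begin{cor}\label{cor:iff}
Let $\epsilon\in(0,\ell_{\rm I}(0))$.
\begin{enumerate}
\item For a regular pair, $-\frac1n\log\beta_n(\epsilon)\to D$ if and only if $\rho=0$.
\item For any pair and any $\nu\in(0,\infty]$, $-\frac1n\log\beta_{n,\nu}(\epsilon)\to D_{\min\{\nu,1\}}$.
\end{enumerate}
\end{cor}

The case $\nu\geq1$ of the second statement is \cite[Thm 2]{Kamatsuka}, which our proof does not use.

To state the exact asymptotics for $\nu\in(1,\infty)$, put $\gamma:=(\nu-1)/\nu$ and let $W$ be a random variable with $\Pr(W>y)=\gamma a(y)$. In the non-lattice case, let $\Omega_\nu$ be the constant function
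\begin{align}
\Omega_\nu\equiv\log\gamma+\frac{\psi(1)-\psi(\gamma)}{\nu},\label{eq:omega0}
\end{align}
where $\psi$ is the digamma function. In the lattice case, let
\begin{align}
G(\tau):=\frac h2+h\,\E\Big\lfloor\frac{\tau+W}{h}\Big\rfloor,\qquad H(\tau):=h\sum_{k\in\mathbb Z}b(kh-\tau),
\end{align}
and define $\Omega_\nu$ by
\begin{align}
\Omega_\nu(G(\tau))=\tau-G(\tau)-\log H(\tau).\label{eq:omega}
\end{align}
The variable $W$ has a positive density with exponential tails, and $b$ has exponential tails (see Appendix \ref{app:aux}). Thus $G$ is continuous and strictly increasing with $G(\tau+h)=G(\tau)+h$, and $\Omega_\nu$ is a continuous function of period $h$.

\begin{theorem}\label{thm:exact}
Let $(P,Q)$ be regular and $\epsilon\in(0,1)$.
\begin{enumerate}
\item For $\nu\in(1,\infty)$, let $z:=\Phi^{-1}(\gamma\epsilon)$ and $T_n:=nD+\sigma_nz+\frac{\kappa}{6V}(z^2-1)$. Then
\begin{align}
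-\log\beta_{n,\nu}(\epsilon)=T_n+\log\frac{\sigma_n}{\phi(z)}+\Omega_\nu(T_n-nc_0)+o(1).\label{eq:above}
\end{align}
\item For $\nu=1$, let $\Psi(z):=\phi(z)-z\Phi(-z)$, and let $z_n$ be the unique solution of $\sigma_n\Psi(z_n)=\epsilon$. Then
\begin{align}
-\log\beta_{n,1}(\epsilon)=nD-\sigma_nz_n+\frac{\kappa}{6V}(z_n^2+1)+\log\frac{\sigma_n}{\epsilon z_n}+o(1).\label{eq:at}
\end{align}
\item For $\nu\in(0,1)$, there is $c>0$ such that
\begin{align}
-\log\beta_{n,\nu}(\epsilon)=nD_\nu+\frac{\nu}{1-\nu}\log\frac{(1-\nu)\epsilon}{\nu}+O(e^{-cn}).\label{eq:below}
\end{align}
This also holds for $\epsilon=\epsilon_n\in(0,1)$ with $\log\epsilon_n=o(n)$.
\end{enumerate}
\end{theorem}
\begin{remark}
Putting $\nu=\infty$ in \eqref{eq:omega0} and \eqref{eq:above} gives Strassen's non-lattice expansion \cite{Strassen,Moulin,Hayashi}. The other two cases have a different form and contain no lattice correction. Since $\Psi(z)\sim\phi(z)/z^2$ as $z\to\infty$,
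\begin{align}
z_n^2=\log n-2\log\log n+\log\frac{V}{2\pi\epsilon^2}+o(1).
\end{align}
Under the log-loss, the second-order term is therefore $-\sqrt{Vn\log n}$ for every $\epsilon$.
\end{remark}
\begin{proof}
See Appendix \ref{app:exact}.
\end{proof}

The next theorem connects the three cases. For fixed $\nu\geq1$, it also covers type I errors that vanish subexponentially.

\begin{theorem}\label{thm:window}
Let $(P,Q)$ be regular, let $\epsilon_n\in(0,1)$, and let $(\nu_n)$ be a bounded positive sequence with $\liminf\nu_n\geq1$. With $1/0=\infty$, define
\begin{align}
m_n:=\min\Big\{\sqrt n,\frac1{|\nu_n-1|}\Big\},\qquad
\Lambda_n:=\log\frac{m_n}{\epsilon_n}.
\end{align}
If $\Lambda_n\to\infty$ and $\Lambda_n=o(n)$, then
\begin{align}
-\log\beta_{n,\nu_n}(\epsilon_n)=nD-(1+o(1))\Gamma_n,
\end{align}
where
\begin{align}
\Gamma_n:=\frac{nV\lambda_n}{2}+\frac{\Lambda_n}{\lambda_n},\qquad
\lambda_n:=\max\Big\{1-\nu_n,\sqrt{\frac{2\Lambda_n}{nV}}\Big\}.
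\end{align}
\end{theorem}
\begin{remark}
The transition at $\nu=1$ is asymmetric. Fix $\epsilon$. If $\nu_n=1+n^{-k}$ with $0<k\leq1/2$, then $\Gamma_n\sim\sqrt{2kVn\log n}$. If $\nu_n=1-k\sqrt{(\log n)/(nV)}$, then $\Gamma_n/\sqrt{Vn\log n}$ tends to $1$ for $0\leq k\leq1$ and to $(k+k^{-1})/2$ for $k\geq1$.
\end{remark}
\begin{proof}
See Appendix \ref{app:window}.
\end{proof}

Finally, let $\epsilon=e^{-nr}$ with $0<r<K'(1)-K(1)$. The upper limit equals $D(Q\|P)$ when $P$ and $Q$ have the same support. Let $\lambda_r\in(0,1)$ be the unique solution of $\lambda K'(\lambda)-K(\lambda)=r$, and put
\begin{align}
F_r(\lambda):=D_{1-\lambda}-\frac{1-\lambda}{\lambda}\,r.
\end{align}
Since $F_r'(\lambda)=(r-\lambda K'(\lambda)+K(\lambda))/\lambda^2$, the unique maximizer of $F_r$ on $(0,1)$ is $\lambda_r$. The maximum is Hoeffding's exponent.

\begin{theorem}\label{thm:hoeffding}
For a regular pair, $r$ as above, and $\nu\in(0,\infty)$,
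\begin{align}
-\log\beta_{n,\nu}(e^{-nr})=O(1)+
\begin{cases}
nF_r(\lambda_r)+\frac{1}{2\lambda_r}\log n,&\nu>1/2,\ 1-\nu<\lambda_r<\nu,\\
nF_r(1-\nu),&\nu>1/2,\ \lambda_r\leq1-\nu,\\
nF_r(\nu),&\nu>1/2,\ \lambda_r\geq\nu,\\
n\min\{F_r(\nu),F_r(1-\nu)\},&\nu\leq1/2.
\end{cases}
\end{align}
\end{theorem}
\begin{remark}
The $\nu$-loss preserves all of Hoeffding's curve exactly when $\nu\geq1$. For $1/2<\nu<1$, a middle arc remains and its two ends are continued by tangent lines. For $\nu\leq1/2$, the exponent is the minimum of two affine functions of $r$. A negative exponent is possible for $\nu<1$ and means that the type II error grows exponentially.
\end{remark}
\begin{proof}
See Appendix \ref{app:hoeffding}.
\end{proof}

\begin{eg}
Take $P=\mathsf{Bern}(0.5)$ and $Q=\mathsf{Bern}(0.7)$, the pair used in \cite{Kamatsuka}, and $\epsilon=0.1$. Here $D\approx0.0872$, $D_{1/2}\approx0.0426$ and $\sqrt V\approx0.424$. Theorem \ref{thm:exact} gives
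\begin{align*}
-\log\beta_{n,2}(\epsilon)&=nD+\sqrt{nV}\,\Phi^{-1}(0.05)+\tfrac12\log n+O(1),\\
-\log\beta_{n,1}(\epsilon)&=nD-(1+o(1))\sqrt{Vn\log n},\\
-\log\beta_{n,1/2}(\epsilon)&=nD_{1/2}-\log10+o(1).
\end{align*}
The last remainder is in fact zero, because $a(y)=b(y)=e^{-y/2}$ for $\nu=1/2$.
\end{eg}

\section{Conclusion}

We have shown that the Neyman--Pearson exponent depends on the losses only through their growth index. For the tunable loss, we have obtained exact asymptotics at every order, with a transition at the log-loss. Remaining questions include an expansion with $o(1)$ remainder that is uniform across the transition, and the extension to infinite alphabets under minimal moment conditions.

\appendices

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
If $P$ and $Q$ have disjoint supports, the test $\one\{P^n>0\}$ has zero errors and both sides are infinite. Otherwise $D_s<\infty$ for all $s<1$, which we now assume.

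\noindent(Direct part): Choose $u_1\in(0,1)$ with $\ell_{\rm I}(u_1)\leq\epsilon/2$. The test $u_1\one\{P^n>0\}$ is feasible and has type II error $\ell_{\rm II}(1-u_1)e^{-nD_0}$. This settles the case $\rho=\infty$.

For $\rho<\infty$, fix $\rho'>\rho$ and let $s:=1/(1+\rho')$. There is $u_0\in(0,1)$ such that $\ell_{\rm I}(u)\leq\ell_{\rm II}(1-u)^{-\rho'}$ on $(0,u_0]$. Put $v_0:=\ell_{\rm II}(1-u_0)$. Let $\delta=u_1$ when $S_n>t$. When $S_n\leq t$, define $\delta\in[0,u_0]$ by
\begin{align}
\ell_{\rm II}(1-\delta)=v_0e^{s(S_n-t)}.
\end{align}
We have $s\rho'=1-s$ and $\E_{P^n}[e^{-(1-s)S_n}]=\E_{Q^n}[e^{sS_n}]=e^{-(1-s)nD_s}$. Therefore
\begin{align}
\alpha(\delta)&\leq\epsilon/2+v_0^{-\rho'}e^{(1-s)(t-nD_s)},\\
\bar\beta(\delta)&\leq\max\{v_0,\ell_{\rm II}(1-u_1)\}\,e^{-st-(1-s)nD_s}.
\end{align}
Taking $t=nD_s-C$ with a large constant $C$ gives $\alpha(\delta)\leq\epsilon$ and $\bar\beta(\delta)=O(e^{-nD_s})$. Now let $\rho'\downarrow\rho$.

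\noindent(Converse part): For every feasible test and every $u\in(0,1)$, Markov's inequality gives
\begin{align}
P^n(\delta\leq u)\leq\frac{\epsilon}{\ell_{\rm I}(u)},\qquad\bar\beta(\delta)\geq\ell_{\rm II}(1-u)\,Q^n(\delta>u).\label{eq:markov}
\end{align}
Fix $u$ with $\ell_{\rm I}(u)>\epsilon$ and apply Proposition \ref{prop:stein} to the sets $\{\delta>u\}$. This yields $\limsup-\frac1n\log\beta_n(\epsilon)\leq D$, which settles the case $\rho=0$.

For $\rho>0$, fix $\rho'\in(0,\rho)$ and let $s:=1/(1+\rho')$. Let $R$ attain the minimum in \eqref{eq:var}, and fix $r>D(R\|P)$. For large $n$, define $u_n\downarrow0$ by $\ell_{\rm II}(1-u_n)=e^{-nr/\rho'}$. If some $u\in[u_n,u_{n-1}]$ satisfies $\ell_{\rm I}(u)\geq\ell_{\rm II}(1-u)^{-\rho'}$, then monotonicity implies
\begin{align}
\ell_{\rm I}(u_n)\geq e^{(n-1)r}.\label{eq:good}
\end{align}
Thus \eqref{eq:good} holds for infinitely many $n$. It holds for all large $n$ if \eqref{eq:rho} is a limit.

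Let $\mathcal T_n$ be type classes whose types converge to $R$ and are supported within the support of $R$. Then $P^n(\mathcal T_n)=e^{-nD(R\|P)+o(n)}$ and $Q^n(\mathcal T_n)=e^{-nD(R\|Q)+o(n)}$. For large $n$ satisfying \eqref{eq:good}, the first bound in \eqref{eq:markov} gives $P^n(\delta\leq u_n)\leq P^n(\mathcal T_n)/2$. So at least half of the sequences in $\mathcal T_n$ have $\delta>u_n$, and
\begin{align}
\beta_n(\epsilon)\geq\tfrac12e^{-nr/\rho'}Q^n(\mathcal T_n).
\end{align}
Along these $n$, the exponent is at most $D(R\|Q)+r/\rho'$. Since $1/\rho'=s/(1-s)$, this tends to $D_s$ as $r\downarrow D(R\|P)$. Letting $\rho'\uparrow\rho$ proves both assertions.
\end{proof}

\section{Auxiliary Estimates}\label{app:aux}

From now on $(P,Q)$ is regular, and $c,C$ denote positive constants that may change from line to line. Direct differentiation gives
\begin{align}
-a'(y)=\nu e^{(\nu-1)y}(1+e^{\nu y})^{1/\nu-2}=-e^{-y}a'(-y).\label{eq:aprime}
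\end{align}
For fixed $\nu$, it follows that
\begin{align}
a(y)\asymp e^{-\nu y}\quad(y\geq0),\qquad
a(y)\asymp\begin{cases}1,&\nu>1,\\1+|y|,&\nu=1,\\e^{-(1-\nu)y},&\nu<1\end{cases}\quad(y\leq0).\label{eq:tails}
\end{align}
The tails of $b$ are then given by $b(y)=e^{-y}a(-y)$. In particular, $a\asymp b$ on $\mathbb R$ when $\nu<1$.

We use exponential tilting, as in the work of Cram\'er and of Bahadur and Rao (see \cite{DZ}). Let $P_\lambda:=Pe^{-\lambda L-K(\lambda)}$ on the support of $P$, and write $\E_\lambda$ for expectation under $P_\lambda^n$. Then
\begin{align}
\E[f(S_n-t)]=e^{\lambda t+nK(\lambda)}\,\E_\lambda\big[e^{\lambda(S_n-t)}f(S_n-t)\big].\label{eq:tilt}
\end{align}
Under $P_\lambda^n$, the variable $Y:=(-nK'(\lambda)-S_n)/\sqrt{nK''(\lambda)}$ has mean $0$ and variance $1$. We need three classical limit theorems.

\begin{prop}[Berry--Esseen bounds, {\cite[Ch.~V]{Petrov}}]
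Uniformly in $\lambda\in[0,1]$,
\begin{align}
\sup_y|P^n_\lambda(Y\leq y)-\Phi(y)|&\leq Cn^{-1/2},\label{eq:BE}\\
|\E_\lambda[e^{iuY}]-e^{-u^2/2}|&\leq Cn^{-1/2}|u|^3e^{-u^2/3}\qquad(|u|\leq c\sqrt n).\label{eq:cf}
\end{align}
\end{prop}

The uniformity holds because $L$ is bounded on the support of $P$ and $\min_{[0,1]}K''>0$. By \eqref{eq:BE}, $S_n$ falls in any unit interval with probability $O(n^{-1/2})$. Summing over unit intervals, for each fixed $\xi>0$ we get
\begin{align}
\sup_{t\in\mathbb R,\ \lambda\in[0,1]}\E_\lambda[e^{-\xi|S_n-t|}]=O(n^{-1/2}).\label{eq:conc}
\end{align}

\begin{prop}[Esseen's expansion, {\cite[\S\S42--43]{GK}}]\label{prop:esseen}
Let $J(y):=h\lfloor y/h\rfloor-y+h/2$ in the lattice case and $J:=0$ otherwise. Uniformly in $t$, with $x=(t-nD)/\sigma_n$,
\begin{align}
P^n(S_n\leq t)=\Phi(x)+\frac{\phi(x)}{\sigma_n}\Big[\frac{\kappa(1-x^2)}{6V}+J(t-nc_0)\Big]+o(n^{-1/2}).
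\end{align}
\end{prop}

\begin{prop}[Moderate deviations, {\cite[Thm 3.7.1]{DZ}}]\label{prop:md}
If $u_n/\sqrt n\to\infty$ and $u_n/n\to0$, then
\begin{align}
\log P^n(S_n\leq nD-u_n)=-(1+o(1))\frac{u_n^2}{2nV}.
\end{align}
\end{prop}

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

In each case we locate $t^*$, evaluate $B(t^*)$, and apply \eqref{eq:opt}.

\begin{proof}[Proof for $\nu>1$]
Let $f\in\{a,b\}$. By \eqref{eq:aprime} and \eqref{eq:tails}, $f(+\infty)=0$ and $|f'(y)|\leq Ce^{-c|y|}$. Also $a(-\infty)=1/\gamma$ and $b(-\infty)=0$. Put $x:=(t-nD)/\sigma_n$ and $\tau:=t-nc_0$. We insert Proposition \ref{prop:esseen} into
\begin{align}
\E[f(S_n-t)]=-\int P^n(S_n\leq t+y)f'(y)\,dy.
\end{align}
We have $\Phi(x+y/\sigma_n)=\Phi(x)+\phi(x)y/\sigma_n+O(y^2/n)$. Moreover, $J$ is bounded, and $\phi(x)$ and $(1-x^2)\phi(x)$ are Lipschitz. Hence, uniformly in $t$,
\begin{align}
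\E[f(S_n-t)]=f(-\infty)\Big[\Phi(x)+\frac{\kappa(1-x^2)\phi(x)}{6V\sigma_n}\Big]-\frac{\phi(x)}{\sigma_n}\int(y+J(\tau+y))f'(y)\,dy+o(n^{-1/2}).
\end{align}
In the non-lattice case, define $G(\tau):=\tau+\E[W]$ and $H(\tau):=\int b(y)\,dy$. For $f=a$, we use that $-\gamma a'$ is the density of $W$. For $f=b$, we integrate by parts. In both the lattice and the non-lattice case, the result is
\begin{align}
\gamma A(t)&=\Phi(x)+\frac{\phi(x)}{\sigma_n}\Big[\frac{\kappa(1-x^2)}{6V}+G(\tau)-\tau\Big]+o(n^{-1/2}),\label{eq:A1}\\
B(t)&=\frac{\phi(x)}{\sigma_n}H(\tau)+o(n^{-1/2}).\label{eq:B1}
\end{align}

Next we check that \eqref{eq:omega} also holds in the non-lattice case. The variable $U:=(1+e^{-\nu W})^{-1}$ has density $\gamma u^{\gamma-1}$ on $(0,1)$. Thus
\begin{align}
\E[W]&=\frac1\nu\E\Big[\log\frac U{1-U}\Big]=\frac{\psi(\gamma)-\psi(1)}\nu,\\
\int b(y)\,dy&=\int e^ya(y)\,dy=\frac{\E[e^W]}{\gamma}=\int_0^1(1-u)^{-1/\nu}du=\frac1\gamma,
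\end{align}
so the right-hand side of \eqref{eq:omega} equals \eqref{eq:omega0}.

Now take $t=t^*$. Since $G(\tau)-\tau$ is bounded, \eqref{eq:A1} gives $x=z+O(n^{-1/2})$. Expanding $\Phi$ at $z$ then gives $t^*=T_n+\tau-G(\tau)+o(1)$, that is, $G(\tau)=T_n-nc_0+o(1)$. As $H$ is bounded away from zero, \eqref{eq:B1} yields
\begin{align}
t^*-\log B(t^*)=T_n+\log\frac{\sigma_n}{\phi(z)}+\Omega_\nu(G(\tau))+o(1).
\end{align}
The uniform continuity of $\Omega_\nu$ proves \eqref{eq:above}.
\end{proof}

For $\nu=1$, write $z=z_n$, so that $z\sim\sqrt{\log n}$. To locate $t^*$ within $o(1)$, we need $A$ with relative error $o(z/\sqrt n)$. The following lemma provides this without any lattice assumption.

\begin{lemma}\label{lem:log}
Let $\nu=1$ and $\lambda\sigma_n\in[z-1,z+1]$. Put $t:=-nK'(\lambda)$, $\tilde\sigma:=\sqrt{nK''(\lambda)}$, $w:=\lambda\tilde\sigma$ and $I:=n(\lambda K'(\lambda)-K(\lambda))$. Uniformly in these $\lambda$,
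\begin{align}
A(t)&=\tilde\sigma\,e^{w^2/2-I}\,\Psi(w)\,(1+O(n^{-1/2})),\label{eq:A2}\\
B(t)&=e^{w^2/2-I}\,\Phi(-w)\,(1+o(1)).\label{eq:B2}
\end{align}
\end{lemma}
\begin{proof}
Here $\lambda\to0$ and $w\sim\sqrt{\log n}$. Writing $y^+:=\max\{y,0\}$, we have $a(y)=(-y)^++O(e^{-|y|})$ and $b(y)=\one\{y\leq0\}+O(e^{-|y|/2})$. Since $S_n-t=-\tilde\sigma Y$, \eqref{eq:tilt} and \eqref{eq:conc} give
\begin{align}
e^IA(t)&=\tilde\sigma\,\E_\lambda[Y^+e^{-wY}]+O(n^{-1/2}),\\
e^IB(t)&=\E_\lambda[\one\{Y\geq0\}e^{-wY}]+O(n^{-1/2}).
\end{align}
If $Y$ is replaced by a standard normal variable, these two expectations become $e^{w^2/2}\Psi(w)\asymp w^{-2}$ and $e^{w^2/2}\Phi(-w)\asymp w^{-1}$, respectively. The function $\one\{y\geq0\}e^{-wy}$ has total variation $2$, so \eqref{eq:BE} proves \eqref{eq:B2}.

For the first expectation, the Fourier formula $y^+e^{-wy}=\frac1{2\pi}\int e^{iuy}(w+iu)^{-2}du$ gives
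\begin{align}
\big|\E_\lambda[Y^+e^{-wY}]-e^{w^2/2}\Psi(w)\big|\leq\frac1{2\pi}\int\frac{|\E_\lambda[e^{iuY}]-e^{-u^2/2}|}{w^2+u^2}\,du.\label{eq:fourier}
\end{align}
By \eqref{eq:cf}, the range $|u|\leq c\sqrt n$ contributes $O(w^{-2}n^{-1/2})$. Outside this range, the Gaussian term contributes $O(e^{-cn})$.

To bound the remaining term, choose $x,x'$ in the support of $P$ with $d:=L(x)-L(x')>0$. Then
\begin{align}
|\E_\lambda[e^{ivL}]|^2\leq1-4P_\lambda(x)P_\lambda(x')\sin^2(vd/2).
\end{align}
With $u=\tilde\sigma v$, this gives $|\E_\lambda[e^{iuY}]|\leq\exp(-cn\sin^2(vd/2))$. The right-hand side has integral $O(n^{-1/2})$ over any interval of length $2\pi/d$. Summing over such intervals, the remaining contribution is at most
\begin{align}
\frac1{\tilde\sigma}\int_{|v|\geq c}\frac{\exp(-cn\sin^2(vd/2))}{v^2}\,dv=O(n^{-1}).
\end{align}
So the right-hand side of \eqref{eq:fourier} is $O(w^{-2}n^{-1/2})$, which proves \eqref{eq:A2}.
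\end{proof}

\begin{proof}[Proof for $\nu=1$]
We keep the notation of Lemma \ref{lem:log}, in which $\lambda=O(\sqrt{(\log n)/n})$. The Taylor series $K(\lambda)=-D\lambda+V\lambda^2/2-\kappa\lambda^3/6+O(\lambda^4)$ and its derivatives give
\begin{align}
t&=nD-nV\lambda+\tfrac12n\kappa\lambda^2+O(n\lambda^3),&\sigma_nw&=nV\lambda-\tfrac12n\kappa\lambda^2+O(n\lambda^3),\\
\tfrac12w^2-I&=-\tfrac16n\kappa\lambda^3+O(n\lambda^4),&\log(\tilde\sigma/\sigma_n)&=-\tfrac{\kappa\lambda}{2V}+O(\lambda^2).
\end{align}
In particular, $t=nD-\sigma_nw+o(1)$ and $\lambda\sigma_n=w(1+O(\lambda))=w+o(1)$. Then \eqref{eq:A2} becomes
\begin{align}
\log\frac{A(t)}\epsilon=\log\frac{\Psi(w)}{\Psi(z)}-\frac{\kappa w(w^2+3)}{6V\sigma_n}+O(n^{-1/2}).\label{eq:logA}
\end{align}
The standard expansion of the Gaussian tail gives
\begin{align}
-(\log\Psi)'(w)=\frac{\Phi(-w)}{\Psi(w)}=w+\frac2w+O(w^{-3}).\label{eq:mills}
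\end{align}
For large $n$, \eqref{eq:logA} is therefore positive at $\lambda\sigma_n=z-1$ and negative at $\lambda\sigma_n=z+1$. Hence some $\lambda$ in this range has $t=t^*$, and we fix it.

Apply the mean value theorem to \eqref{eq:logA}, using \eqref{eq:mills}. This first gives $w-z=O(z^2/\sigma_n)$, and then
\begin{align}
\sigma_n(w-z)=-\frac{\kappa}{6V}\cdot\frac{z(z^2+3)}{z+2/z+O(z^{-3})}+O(z^{-1})=-\frac{\kappa}{6V}(z^2+1)+O(z^{-1}).
\end{align}
Thus $t^*=nD-\sigma_nz+\frac\kappa{6V}(z^2+1)+o(1)$. Dividing \eqref{eq:B2} by \eqref{eq:A2} and using \eqref{eq:mills} gives $B(t^*)=(1+o(1))\epsilon z/\sigma_n$. This proves \eqref{eq:at}.
\end{proof}

\begin{proof}[Proof for $\nu<1$]
Put $\lambda:=1-\nu$ and $\xi:=\min\{\nu,\lambda\}/2$, and recall that $\rho=\lambda/\nu$. We have $\rho a(y)=(1+e^{-\nu y})^\rho-1$. Considering $y\leq0$ and $y\geq0$ separately, we obtain
\begin{align}
|\rho a(y)-e^{-\lambda y}|+|b(y)-e^{-\lambda y}|\leq C\big(e^{-(\lambda-\xi)y}+e^{-\xi y}\big).
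\end{align}
For $\mu\in(0,1)$, $\E[e^{-\mu(S_n-t)}]=e^{\mu(t-nD_{1-\mu})}$. Moreover, $D_{1-\mu}>D_\nu$ for $\mu\in\{\xi,\lambda-\xi\}$. Hence there is $c>0$ such that, uniformly in $t=nD_\nu+u$ with $|u|\leq cn$,
\begin{align}
\rho A(t)=e^{\lambda u}(1+O(e^{-cn})),\qquad B(t)=e^{\lambda u}(1+O(e^{-cn})).
\end{align}
When $\log\epsilon=o(n)$, it follows that $t^*=nD_\nu+\lambda^{-1}\log(\rho\epsilon)+O(e^{-cn})$ and $B(t^*)=\rho\epsilon(1+O(e^{-cn}))$. This proves \eqref{eq:below}.
\end{proof}

\section{Proof of Theorem \ref{thm:window}}\label{app:window}

\begin{proof}
We drop the subscript $n$. The assumptions give $\lambda\to0$ and $\lambda\sqrt n\to\infty$. Since $\Lambda\leq nV\lambda^2/2$, we have $nV\lambda/2\leq\Gamma\leq nV\lambda$. Thus $\Gamma/\sqrt n\to\infty$ and $\Gamma/n\to0$. Take $n$ so large that $n^{-1/2}\leq\lambda\leq1/2\leq\nu$.

\noindent(Direct part): By \eqref{eq:aprime}, $|a'(y)|\leq\nu\min\{e^{(\nu-1)y},e^{-\nu y}\}$. Integrating, we get
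\begin{align}
a(y)\leq\frac\nu\mu e^{-\mu y}\qquad\text{for all positive }\mu\in[1-\nu,\nu].\label{eq:exp}
\end{align}
The choice $\mu=1-\lambda$ gives $b(y)\leq2\nu e^{-\lambda y}$. We also have $a(y)\leq\nu me^{-\lambda y}$, for the following reasons.
\begin{itemize}
\item If $\nu-1\leq n^{-1/2}$, then $\lambda\geq1/m$, and we use \eqref{eq:exp} with $\mu=\lambda$.
\item Otherwise $\nu m=\ell_\nu(0)\geq1$. We use $a(y)\leq\ell_\nu(0)$ for $y\leq0$, and \eqref{eq:exp} with $\mu=\nu$ for $y\geq0$.
\end{itemize}
For $t:=nD_{1-\lambda}-(\Lambda+\log\nu)/\lambda$, these bounds give $A(t)\leq\epsilon$ and $B(t)\leq2e^{-\Lambda}$. Since $D_{1-\lambda}=D-V\lambda/2+O(\lambda^2)$, for large $n$ we obtain
\begin{align}
-\log\beta_{n,\nu}(\epsilon)\geq t=nD-(1+o(1))\Gamma.
\end{align}

\noindent(Converse part): Fix $\xi\in(0,1/2)$ and let $t:=nD-(1-\xi)\Gamma$. We first show that $A(t)>\epsilon$ for large $n$. By \eqref{eq:aprime}, $|a'(y)|\geq e^{(\nu-1)y}/8$ for $y\leq0$. Integrating over $[-m,0]$ or over $[y,y+m]$, and using $m|\nu-1|\leq1$, gives
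\begin{align}
a(y)\geq\frac m{8e}\max\{1,e^{(\nu-1)y}\}\qquad(y\leq-m).
\end{align}
We combine this with Proposition \ref{prop:md} in the inequality
\begin{align}
A(t)\geq a\big((1-\xi)\Gamma-u\big)\,P^n(S_n\leq nD-u).
\end{align}
There are two cases. In both, the argument of $a$ is at most $-\xi\Gamma/2\leq-m$ for large $n$.
\begin{itemize}
\item If $\lambda=\sqrt{2\Lambda/(nV)}$, then $\Gamma^2=2nV\Lambda$. With $u=(1-\xi/2)\Gamma$,
\begin{align}
\log(A(t)/\epsilon)\geq\big(1-(1-\xi/2)^2-o(1)\big)\Lambda>0.
\end{align}
\item If $\lambda=1-\nu$, take $u=nV\lambda$. Since $\lambda\Gamma=nV\lambda^2/2+\Lambda\to\infty$,
\begin{align}
\log(A(t)/\epsilon)\geq\Lambda+\lambda\big(nV\lambda-(1-\xi)\Gamma\big)-\frac{nV\lambda^2}2-o(\lambda\Gamma)=(\xi-o(1))\lambda\Gamma>0.
\end{align}
\end{itemize}
Hence $t^*<t$. We have $\delta_t\geq1/2$ on $\{S_n\geq t\}$ and $\ell_\nu(1/2)\geq1/2$, so
\begin{align}
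\beta_{n,\nu}(\epsilon)\geq\bar\beta(\delta_t)\geq\tfrac12Q^n(S_n\geq t)\geq\tfrac12e^{-t-\xi\Gamma}P^n(t<S_n\leq t+\xi\Gamma).
\end{align}
By Proposition \ref{prop:md}, $P^n(S_n\leq t)=o(P^n(S_n\leq t+\xi\Gamma))$, and the last probability in the display is $e^{-O(\Gamma^2/n)}=e^{-o(\Gamma)}$. Therefore $-\log\beta_{n,\nu}(\epsilon)\leq nD-(1-2\xi-o(1))\Gamma$. Letting $\xi\downarrow0$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:hoeffding}}\label{app:hoeffding}

\begin{proof}
Let $t_\lambda:=-n(K(\lambda)+r)/\lambda=n(F_r(\lambda)-r)$. For $f\in\{a,b\}$, write $f_\lambda(y):=e^{\lambda y}f(y)$. Then \eqref{eq:tilt} reads
\begin{align}
\E[f(S_n-t)]=e^{-nr}e^{\lambda(t-t_\lambda)}\,\E_\lambda[f_\lambda(S_n-t)].\label{eq:H}
\end{align}
The difference $t_\lambda-\E_\lambda[S_n]=n(\lambda K'(\lambda)-K(\lambda)-r)/\lambda$ has the sign of $\lambda-\lambda_r$. In each case below we locate $t^*$ and find that $A(t^*)\asymp B(t^*)$. The theorem then follows from \eqref{eq:opt}, which gives $-\log\beta_{n,\nu}(e^{-nr})=t^*+nr+O(1)$.

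\noindent(Case $1-\nu<\lambda_r<\nu$): Take $\lambda=\lambda_r$. By \eqref{eq:tails}, $f_\lambda$ is positive and continuous and decays exponentially at both ends. So \eqref{eq:conc} bounds the expectation on the right of \eqref{eq:H} by $Cn^{-1/2}$. By \eqref{eq:BE}, for a sufficiently large constant $M$ and all large $n$, $P_\lambda^n(|S_n-t|\leq M)\geq cn^{-1/2}$ whenever $|t-t_\lambda|\leq\sqrt n$. For these $t$,
\begin{align}
A(t)\asymp B(t)\asymp n^{-1/2}e^{-nr}e^{\lambda(t-t_\lambda)}.
\end{align}
Hence $t^*=t_\lambda+(\log n)/(2\lambda)+O(1)$.

\noindent(Case $\nu>1/2$ and $\lambda_r\leq1-\nu$): Here $\nu<1$, and we take $\lambda=1-\nu$. By \eqref{eq:tails}, $f_\lambda$ is bounded on $\mathbb R$ and bounded away from zero on $(-\infty,0]$. Since $t_\lambda\geq\E_\lambda[S_n]$, \eqref{eq:BE} gives $P_\lambda^n(S_n\leq t)\geq c$ for large $n$ and $|t-t_\lambda|\leq\sqrt n$. For these $t$, $A(t)\asymp B(t)\asymp e^{-nr}e^{\lambda(t-t_\lambda)}$. Hence $t^*=t_\lambda+O(1)$.

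\noindent(Case $\nu>1/2$ and $\lambda_r\geq\nu$): Again $\nu<1$, and we take $\lambda=\nu$. Now $f_\lambda$ is bounded on $\mathbb R$ and bounded away from zero on $[0,\infty)$, and $t_\lambda\leq\E_\lambda[S_n]$. The preceding argument, applied to the event $\{S_n\geq t\}$, gives the same conclusions.

\noindent(Case $\nu\leq1/2$): By \eqref{eq:tails}, $a(y)\asymp b(y)\asymp e^{-\nu y}+e^{-(1-\nu)y}$ on $\mathbb R$. Thus, for all $t$,
\begin{align}
A(t)\asymp B(t)\asymp e^{-nr}\big(e^{\nu(t-t_\nu)}+e^{(1-\nu)(t-t_{1-\nu})}\big).
\end{align}
Hence $t^*=\min\{t_\nu,t_{1-\nu}\}+O(1)$.
\end{proof}

\end{document}
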